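\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\rL}{\mathrm L}
\newcommand{\rH}{\mathrm H}
\newcommand{\rC}{\mathrm C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf E}
\newcommand{\bA}{\boldsymbol{\mathcal E}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}

\title[Data assimilation from one non-analytic wall point]{Tangential Observations near One Non-Analytic Wall Point Determine 2D Navier--Stokes Flows with Locally Analytic Forcing}
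\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Data assimilation; Navier-slip boundary conditions; tangential boundary observations; unique continuation without pressure; free-boundary regularity}
\subjclass[2020]{Primary 35Q30; Secondary 35R35, 35B60, 93B07}

\begin{abstract}
We consider the two-dimensional Navier--Stokes equations with Navier-slip conditions in a smooth bounded domain, and observe only the tangential velocity near one boundary point. The force is smooth and time independent, and its curl is real analytic across the wall near that point; for instance, it may vanish there. We prove that if the wall is \emph{not} real analytic at the point, then these observations determine the whole flow, for every viscosity, every friction coefficient and every size of the force. Under the same hypotheses, finitely many sufficiently fine measurements drive a cycled variational scheme to the true solution at any prescribed exponential rate, from any initial guess in a prescribed ball. The main step is a free-boundary theorem, with no non-degeneracy assumption: a wall that hides a non-zero perturbation must be analytic. Conversely, an analytic wall always hides a locally unforced flow. In the disc we also construct two distinct steady solutions with the same force, analytic near the wall, and the same velocity on the entire boundary.
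\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Recovering a flow from its tangential trace}
Let $\Omega\subset\R^2$ be a bounded connected domain of class $\rC^\infty$, with outward normal $n$ and tangent $\tau=n^\perp$. Given a viscosity $\nu>0$ and a friction coefficient $\alpha\ge0$, consider
\begin{equation}\label{eq:nse}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=g,\qquad \nabla\cdot u&=0&&\text{in }\Omega,\\
u\cdot n=0,\qquad (2\nu D(u)n)_\tau+\alpha u_\tau&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
where $D(u)$ is the symmetric gradient. All forces in this paper are time independent and belong to $\rC^\infty(\overline\Omega;\R^2)$. Sensors on a relatively open set $\Gamma\subset\partial\Omega$ record finitely many functionals of the tangential trace $T_\Gamma u:=u_\tau|_\Gamma$. The task is to recover $u$ without knowing its initial value.

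Del Sarto and Priyasad \cite{DP} introduced this problem and solved it by boundary nudging when the time average of $\|D(u)\|_{\rL^2}^2$ is small compared with $\nu^2$. They also showed that the spectral gap produced by their feedback is at most of order $\nu$. Their method is thus confined to weakly strained flows. At large Reynolds numbers it leaves open whether the data contain enough information for \emph{any} algorithm.

The difficulty is the pressure. If two solutions have the same tangential trace, their difference and its gradient vanish on $\Gamma$. In terms of the stream function, these are three Cauchy conditions for an equation of order four in space. The fourth condition involves the wall pressure, which is not measured. We show that the geometry of the wall can take its place.

\subsection{Related works and main contribution}
The theory of determining modes \cite{FP} and the algorithm of Azouani, Olson and Titi \cite{AOT} use observations spread through the fluid. For interior observations on a subdomain, Biswas, Bradshaw and Jolly \cite{BBJ} obtain approximate recovery of analytic flows, and exact recovery when the subdomain is large.

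Unique continuation from the boundary is known when both the velocity and the full Cauchy stress, including the pressure, are given \cite{FL,BIY,BCD}. The wall-based reconstruction of non-linear channel flow by Bewley and Protas \cite{BP} also uses the pressure. Without it, unique continuation can fail. This is why Lasiecka, Priyasad and Triggiani supplement localised tangential boundary controls with interior ones, see \cite[Appendix C]{LPT}. For a different overdetermined eigenvalue problem with constant coefficients, Osses and Puel \cite{OP} obtain uniqueness from a corner.

We treat the wall as a free boundary. This point of view goes back to Williams' work on the Pompeiu problem \cite{W}, which rests on \cite{KN}. It was brought to scattering theory by Cakoni and Vogelius \cite{CV} and by Salo and Shahgholian \cite{SS1}. These papers prove analyticity of the boundary for a linear scalar equation, at points where the source does not vanish. At degenerate points, \cite{SS2} excludes corners.

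Our problem has three further difficulties. It depends on time. Its coefficients are unknown flows, whose wall vorticity contains the curvature and so is two derivatives less regular than the wall. Finally, the non-degeneracy needed for a hodograph transform may fail at the only point where the wall is not analytic. We overcome them by embedding the problem in a system of Dirichlet problems in $\R^4$ with a triangular linearisation. To our knowledge, this gives the first geometric criterion for determining a Navier--Stokes flow of arbitrary size from its tangential trace alone.

\subsection{Main results}
We say that $\partial\Omega$ is \emph{analytic at} $x_*\in\partial\Omega$ if it is a regular real-analytic curve in some neighbourhood of $x_*$. A force $g$ is \emph{admissible at} $x_*$ if $\curl g$ agrees near $x_*$ with a function that is real analytic in a full planar neighbourhood of $x_*$. Forces vanishing near $x_*$ are admissible, and so are polynomial forces.

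\begin{thm}[Characterisation of the walls that reveal the flow]\label{thm:unique}
Let $\nu>0$, $\alpha\ge0$, $T>0$ and $x_*\in\Gamma$.
\begin{enumerate}[(a)]
\item Suppose that $\partial\Omega$ is not analytic at $x_*$. Let $\mathcal O\subset\R^2$ be an open neighbourhood of $x_*$ such that $\Omega\cap\mathcal O$ is connected. Let $u_1,u_2$ be weak solutions of \eqref{eq:nse} whose forces are admissible at $x_*$ and agree in $\Omega\cap\mathcal O$. If
\[
T_\Gamma u_1=T_\Gamma u_2\qquad\text{for }0<t<T,
\]
then $u_1=u_2$ in $\Omega\cap\mathcal O$ for all $t\ge0$. In particular, if the forces agree everywhere, so do the solutions.
\item Suppose that $\partial\Omega$ is analytic at $x_*$. Then there are a force vanishing near $x_*$ and a steady solution with zero trace on $\partial\Omega$ which does not vanish identically in any neighbourhood of $x_*$.
\end{enumerate}
\end{thm}

Comparing the flow in (b) with the fluid at rest, we see that the uniqueness property in (a) holds if and only if the wall is not analytic at $x_*$.

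For data assimilation we use the following two hypotheses. The second is the observation hypothesis of \cite{DP}; it covers boundary modes and averages over boundary cells.

\begin{asu}[One non-analytic point]\label{asu:wall}
There is a point $x_*\in\Gamma$ at which $\partial\Omega$ is not analytic and $g$ is admissible.
\end{asu}

\begin{asu}[Dense boundary observations]\label{asu:obs}
The spaces $Y_\delta$, $\delta>0$, are finite-dimensional Hilbert spaces. The linear maps $P_\delta:\rL^2(\Gamma)\to Y_\delta$ are uniformly bounded, and $\|P_\delta f\|_{Y_\delta}\to\|f\|_{\rL^2(\Gamma)}$ as $\delta\to0$ for each $f\in\rL^2(\Gamma)$.
\end{asu}

Let $S(t)$ be the solution semigroup of \eqref{eq:nse} on the energy space $H$, with norm $\|\cdot\|$. Under Assumption \ref{asu:wall}, the closed ball $\mathcal B_R\subset H$ is forward invariant for all $R\ge R_g$, where $R_g$ is given in Lemma \ref{lem:ball}. The data are
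\[
y_\delta(t)=P_\delta T_\Gamma u(t)+e(t),
\]
with a measurement error $e\in\rL^2_{\rm loc}([0,\infty);Y_\delta)$. Fix a window length $T>0$, a weight $\mu>0$ and an initial guess $z_0\in\mathcal B_R$. Given $z_k$, set
\[
\mathcal J_k(z):=\|z-z_k\|^2+\mu\int_0^T\|P_\delta T_\Gamma S(s)z-y_\delta(kT+s)\|_{Y_\delta}^2\dd s .
\]
Choose any $\hat z_k\in\mathcal B_R$ with $\mathcal J_k(\hat z_k)\le2\inf_{\mathcal B_R}\mathcal J_k$, and define
\begin{equation}\label{eq:scheme}
z_{k+1}:=S(T)\hat z_k,\qquad v(t):=S(t-kT)z_k\quad\text{for }kT\le t<(k+1)T.
\end{equation}
Thus $v(t)$ uses only past data. This is cycled variational assimilation, or 4D-Var \cite{LT}.

\begin{thm}[Exponential synchronisation at every Reynolds number]\label{thm:sync}
Let $\nu>0$ and $\alpha\ge0$, and suppose that Assumptions \ref{asu:wall} and \ref{asu:obs} hold. For all $T>0$, $\gamma>0$ and $R\ge R_g$ there are $\mu_0,\delta_0,C>0$ with the following property. If $\mu\ge\mu_0$, $0<\delta\le\delta_0$ and $u_0,z_0\in\mathcal B_R$, then $u(t)=S(t)u_0$ and the output of \eqref{eq:scheme} satisfy
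\[
\|v(t)-u(t)\|\le Ce^{-\gamma t}\|z_0-u_0\|+C\sqrt\mu\,\sup_{k\ge0}\|e\|_{\rL^2(kT,(k+1)T;Y_\delta)}\qquad\text{for all }t\ge0 .
\]
\end{thm}

There is no smallness condition, and $\Gamma$ may be arbitrarily short. The thresholds $\mu_0,\delta_0$ come from a compactness argument and are not explicit. The scheme differs from the nudging of \cite{DP}, whose convergence at large Reynolds numbers is not asserted here. The next result shows that the geometric hypothesis cannot be dropped, whatever the algorithm.

\begin{thm}[Indistinguishable flows in the disc]\label{thm:disc}
Let $\Omega$ be the unit disc, $\nu>0$ and $\alpha\ge0$. There is a force, admissible at every boundary point, for which \eqref{eq:nse} has two distinct smooth steady solutions that both vanish on $\partial\Omega$.
\end{thm}

\subsection{Organisation of the paper}
Section \ref{sec:setting} introduces the error equation and its extension to complex time. Section \ref{sec:wall} proves the free-boundary theorem and Theorem \ref{thm:unique}(a). Section \ref{sec:sync} proves Theorem \ref{thm:sync}, gives examples, and treats analytic walls. Appendix \ref{sec:app} contains the proofs of three auxiliary lemmas.

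\section{Functional setting and error equation}\label{sec:setting}

\subsection{Functional setting}
Let $H$ and $V$ be the spaces of divergence-free fields tangent to $\partial\Omega$ in $\rL^2(\Omega)$ and $\rH^1(\Omega)$, respectively, and put
\[
a_\alpha(z,z'):=2\nu\int_\Omega D(z):D(z')\dd x+\alpha\int_{\partial\Omega}z_\tau z'_\tau\dd\sigma .
\]
Each $u_0\in H$ gives a unique weak solution $u\in\rC([0,T];H)\cap\rL^2(0,T;V)$ of \eqref{eq:nse} for every $T$, see \cite{Ke,DP}. We write $\nabla^\perp=(-\partial_2,\partial_1)$. If $\varkappa$ is the curvature of the wall, the friction law for a smooth tangent field $z$ is equivalent to
\begin{equation}\label{eq:vortbc}
\curl z=(2\varkappa-\alpha/\nu)z_\tau\qquad\text{on }\partial\Omega,
\end{equation}
see \cite{Ke}.

\begin{lem}[Invariant balls]\label{lem:ball}
Suppose that $\partial\Omega$ is not analytic at some point. Then there is $\lambda_\alpha>0$ such that $a_\alpha(z,z)\ge\lambda_\alpha\|z\|^2$ on $V$, and $S(t)\mathcal B_R\subset\mathcal B_R$ for $R\ge R_g:=\|g\|_{\rL^2}/\lambda_\alpha$.
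\end{lem}

\begin{proof}
A non-zero rigid motion tangent to $\partial\Omega$ would be a rotation, and every boundary component would then be a circle. Hence there is none, and the Korn--Poincar\'e inequality \cite[Appendix A]{DP} gives $\lambda_\alpha$. The energy balance yields $\frac{\mathrm d}{\mathrm dt}\|u\|^2+\lambda_\alpha\|u\|^2\le\|g\|_{\rL^2}^2/\lambda_\alpha$, which proves the invariance.
\end{proof}

\subsection{The error equation and complex time}
Let $u_1,u_2$ be weak solutions and let $U:=(u_1+u_2)/2$. Wherever their forces agree, every multiple $w$ of $u_2-u_1$ solves
\begin{equation}\label{eq:error}
\partial_tw-\nu\Delta w+(U\cdot\nabla)w+(w\cdot\nabla)U+\nabla\pi=0,\qquad\nabla\cdot w=0 .
\end{equation}
We shall also need other solutions of this linear equation, always with the boundary conditions of \eqref{eq:nse}. The vorticity $\omega=\curl w$ satisfies
\begin{equation}\label{eq:errorvort}
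\Delta w=\nabla^\perp\omega,\qquad \nu\Delta\omega=\partial_t\omega+U\cdot\nabla\omega+w\cdot\nabla\curl U .
\end{equation}

Call a field \emph{regular} on $(0,T)$ if each $t_0\in(0,T)$ is the centre of a disc $I\subset\C$ to which the field extends holomorphically, with values in $\rH^k(\Omega)$ for every $k$. The following standard fact is proved in Appendix \ref{app:time}.

\begin{lem}[Time analyticity]\label{lem:time}
Weak solutions of \eqref{eq:nse} are regular. So are weak solutions $w\in\rL^\infty(0,T;H)\cap\rL^2(0,T;V)$ of \eqref{eq:error} in $\Omega$.
\end{lem}

The equations and boundary conditions for regular fields persist for $t\in I$. We identify $\R^2\times\C$ with $\R^4$, write $\Delta_4$ for its Laplacian, and let $\partial_t$ denote the derivative in $\operatorname{Re}t$. The symbols $\Delta$ and $\nabla$ still refer to the two space variables. Holomorphic functions of $t$ are harmonic, so
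\begin{equation}\label{eq:four}
\Delta_4F=\Delta F\qquad\text{if $F$ is holomorphic in $t$.}
\end{equation}
Thus \eqref{eq:errorvort} becomes an elliptic system in $\R^4$, in which $\partial_t$ is of lower order.

We use Aronszajn's theorem \cite{Ar} in the following form. Suppose that a vector-valued $F\in\rH^2_{\rm loc}$ on a connected open subset of $\R^4$ satisfies
\begin{equation}\label{eq:aron}
|\Delta_4F|\le C(|F|+|\nabla_4F|)\qquad\text{a.e.},
\end{equation}
where $\nabla_4$ is the full gradient and $C$ is locally bounded. If $F$ vanishes to infinite order at a point, then $F=0$.

\section{Analyticity of walls that hide a perturbation}\label{sec:wall}

\begin{thm}[Free-boundary theorem]\label{thm:free}
Let $x_*\in\Gamma$, and let $u_1,u_2$ be weak solutions of \eqref{eq:nse} with forces $g_1,g_2$ admissible at $x_*$. Let $\mathcal O$ be an open neighbourhood of $x_*$ such that $\Omega\cap\mathcal O$ is connected. Suppose that $w$ is regular on $(0,T)$, solves \eqref{eq:error} in $\Omega\cap\mathcal O$, satisfies the boundary conditions of \eqref{eq:nse}, and has $T_\Gamma w=0$. If $w\not\equiv0$ in $(\Omega\cap\mathcal O)\times(0,T)$, then $\partial\Omega$ is analytic at $x_*$.
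\end{thm}

The steady Stokes system explains why one should expect this. Its stream functions are locally of the form $\operatorname{Re}(\bar zF(z)+G(z))$ with $F,G$ holomorphic. If the Hessian vanishes on the wall, then $\bar zF''+G''=0$ there, so $-G''/F''$ is a Schwarz function of the wall. Identity \eqref{eq:key} below replaces this relation.

\subsection{Conformal coordinates and the order of vanishing}
Choose a smooth Jordan subdomain of $\Omega\cap\mathcal O$ which coincides with $\Omega$ near $x_*$. By the Kellogg--Warschawski theorem \cite[Chapter 3]{Po}, its Riemann map is a smooth diffeomorphism up to the boundary. We obtain a conformal parametrisation $\Phi(\zeta)$, $\zeta=x+iy$, of $\overline\Omega$ near $x_*$ by a half-disc in $\{y\ge0\}$, whose diameter is mapped into $\Gamma$. After a rigid motion and a dilation of $\zeta$, we have $\Phi(0)=x_*=0$ and $\Phi'(0)=1$. Put
\[
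\varphi:=\overline\Phi,\qquad h:=\partial_x\varphi,\qquad J:=|h|^2,\qquad \partial:=\tfrac12(\partial_x-i\partial_y),\qquad\bar\partial:=\tfrac12(\partial_x+i\partial_y).
\]
We must show that $x\mapsto\varphi(x)$ is real analytic near $0$.

Let $\Psi_i,\xi_i$ be the stream function and vorticity of $u_i$, and let $\psi,\omega$ be those of $w$, all composed with $\Phi$. The stream functions are normalised to vanish on $y=0$. From now on, space derivatives refer to $(x,y)$. Set
\[
\Psi:=\tfrac12(\Psi_1+\Psi_2),\qquad\xi:=\tfrac12(\xi_1+\xi_2),\qquad W:=\nabla^\perp\psi,\qquad c_i:=\curl g_i .
\]
The equations take the following form with $\eps=1$; the parameter is included for later rescaling:
\begin{align}
\Delta\Psi_i&=J\xi_i,&\Delta\xi_i&=R_i:=\nu^{-1}\bigl(\eps J\partial_t\xi_i+\nabla^\perp\Psi_i\cdot\nabla\xi_i-\eps^4Jc_i(\eps\bar\varphi)\bigr),\label{eq:confu}\\
\Delta\psi&=J\omega,&\nu\Delta\omega&=\eps J\partial_t\omega+\nabla^\perp\Psi\cdot\nabla\omega+W\cdot\nabla\xi.\label{eq:confw}
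\end{align}
On $y=0$ we have $(u_i)_\tau=-\partial_y\Psi_i/|h|$ and $\varkappa=-\operatorname{Im}(\partial_xh/h)/|h|$. Therefore \eqref{eq:vortbc} and $T_\Gamma w=0$ give
\begin{equation}\label{eq:confbc}
\xi_i=\beta_i:=\Bigl(\frac{\eps\alpha}{\nu|h|}+\frac{2\operatorname{Im}(\partial_xh/h)}{|h|^2}\Bigr)\partial_y\Psi_i,\qquad \Psi_i=\psi=\partial_y\psi=\omega=0\qquad\text{on }y=0 .
\end{equation}
Since $\partial_y^2\psi=J\omega-\partial_x^2\psi$, all derivatives of $\psi$ of order at most two vanish on $y=0$. We write $X=(x,y,t)\in\R^2\times\C$.

\begin{lem}[Finite order of vanishing]\label{lem:order}
After a real translation of time and multiplication of $w$ by a non-zero complex constant, there is an integer $m\ge0$ such that
\[
\omega=\omega_0+O(|X|^{m+2}),\qquad\psi=O(|X|^{m+3}),\qquad\text{where }\ \omega_0:=\frac{\zeta^{m+1}-\bar\zeta^{m+1}}{m+1}.
\]
\end{lem}

\begin{proof}
Fix a disc $I$ on which all fields are holomorphic. If $\omega(\cdot,t)=O(|\zeta|^\ell)$, then $\psi(\cdot,t)=O(|\zeta|^{\ell+2})$. Otherwise the first non-zero homogeneous Taylor term of $\psi(\cdot,t)$ would be harmonic, with zero Cauchy data on $y=0$.

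Suppose that $\omega(\cdot,t)$ vanishes to infinite order at $\zeta=0$ for every $t\in I$. Then $(W,\omega)$ vanishes to infinite order in $\R^4$ at each point of $\{0\}\times I$. It also vanishes on $y=0$, so its odd extension is of class $\rC^{1,1}$. By \eqref{eq:four} and \eqref{eq:confw}, this extension satisfies \eqref{eq:aron}, and hence is zero. A second application of Aronszajn's theorem, now to \eqref{eq:errorvort}, gives $w=0$ in $(\Omega\cap\mathcal O)\times I$. By time analyticity this contradicts $w\not\equiv0$.

There is therefore a least order $m+1$ for which some space derivative of $\omega$ at $\zeta=0$ is a non-zero holomorphic function of $t$. Here $m\ge0$, since $\omega=0$ on the wall. Move the time origin to a real point at which this derivative does not vanish. The first Taylor term of $\omega$ in $\R^4$ is then a homogeneous polynomial of degree $m+1$ in $(x,y)$ alone, and $\psi=O(|X|^{m+3})$. By \eqref{eq:confw}, $\Delta\omega=O(|X|^m)$, so this polynomial is harmonic. It vanishes on $y=0$, and is thus a multiple of $\omega_0$.
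\end{proof}

\subsection{A closed system of Dirichlet problems}
Let $Q:=\{X:|X|\le4,\ y\ge0\}$. For small $\eps>0$, replace $\varphi,\Psi_i,\xi_i,\psi,\omega$ by
\[
\eps^{-1}\varphi(\eps\zeta),\qquad\Psi_i(\eps X),\qquad\eps^2\xi_i(\eps X),\qquad\eps^{-m-3}\psi(\eps X),\qquad\eps^{-m-1}\omega(\eps X),
\]
keeping the same names, and recompute $h,J,W,\Psi,\xi$ from them. The rescaled functions satisfy \eqref{eq:confu}--\eqref{eq:confbc} on $Q$. We introduce two more unknowns,
\[
Z:=y\xi,\qquad f:=4\,\partial\bigl(\partial\psi/\bar h\bigr)-(\zeta^m-\bar\zeta^m)\varphi .
\]
Both vanish on $y=0$. Since $\varphi$ and $h$ are antiholomorphic, we have $4\bar\partial(\partial\psi/\bar h)=h\omega$, $\partial h=0$ and $\bar\partial\varphi=h$. Together with $\partial\omega_0=\zeta^m$, this gives
\begin{equation}\label{eq:key}
\bar\partial f=h\,\partial(\omega-\omega_0)+\partial_x(\bar\zeta^m\varphi).
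\end{equation}
Applying $4\partial$ removes the last term and yields an equation for $f$. Restricting \eqref{eq:key} to the line $y=t=0$ yields a formula for the wall, in terms of the operator
\[
(\mathcal HF)(X):=x^{-m}\int_0^xF(\sigma,0,0)\dd\sigma .
\]
Let $e_y=(0,1)$. By \eqref{eq:four}, we arrive at the following system, in which the right column is imposed on $y=0$:
\begin{equation}\label{eq:system}
\begin{aligned}
\Delta_4\xi_i&=R_i,&\xi_i&=\beta_i,\\
\Delta_4\Psi_i&=J\xi_i,&\Psi_i&=0,\\
\Delta_4Z&=2\partial_y\xi+\tfrac y2(R_1+R_2),&Z&=0,\\
\Delta_4\omega&=\nu^{-1}\bigl(\eps J\partial_t\omega+\nabla^\perp\Psi\cdot\nabla\omega+\tfrac Wy\cdot(\nabla Z-\xi e_y)\bigr),&\omega&=0,\\
\Delta_4f&=4h\,\partial^2(\omega-\omega_0),&f&=0,\\
\Delta_4\varphi&=0,&\varphi&=\mathcal H\bigl(\bar\partial f-h\,\partial(\omega-\omega_0)\bigr),\\
\Delta_4W&=\nabla^\perp(J\omega),&W&=0.
\end{aligned}
\end{equation}
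The purpose of $Z$ is to recover the derivative lost through the curvature in $\beta_i$. It has zero boundary values, and will be one derivative more regular than $\xi$.

We now regard the entries of $\mathbf U=(\xi_1,\xi_2,\Psi_1,\Psi_2,Z,\omega,f,\varphi,W)$ as independent complex-valued unknowns, not required to be holomorphic in $t$. The symbols $h,J,\Psi,\xi,R_i,\beta_i$ remain abbreviations for the expressions above. We write \eqref{eq:system} as
\[
\Delta_4\mathbf U=\mathbf F_\eps(\mathbf U)\quad\text{in }Q,\qquad\mathbf U=\mathbf b_\eps(\mathbf U)\quad\text{on }y=0,
\]
and denote the solution just constructed by $\mathbf U_\eps$. By Lemma \ref{lem:order}, its components satisfy
\begin{equation}\label{eq:orders}
f=O(|X|^{m+1}),\qquad \omega-\omega_0=O(|X|^{m+2}),\qquad W=O(|X|^{m+2}).
\end{equation}
As $\eps\to0$, $\mathbf U_\eps$ converges in $\rC^\infty(Q)$ to a polynomial $\mathbf P_0$ of degree at most $m+2$. This polynomial solves \eqref{eq:system} with $\eps=0$, and its components satisfy
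\begin{equation}\label{eq:limit}
\xi_i=\Psi_i=Z=0,\qquad\omega=\omega_0,\qquad\varphi=\bar\zeta .
\end{equation}

\subsection{Two scales of function spaces}
We shall prove local uniqueness for \eqref{eq:system} in weighted H\"older spaces, and existence in subspaces of functions analytic in $x$. The weights allow us to divide by $x^m$ without losing derivatives. Analyticity is encoded by the parameter trick of Angenent \cite{An}, with localised translations as in \cite{EPS}.

For $0\le s\le4$ and $\rho\ge0$, let $K^s_\rho$ be the space with norm
\[
\|F\|_{K^s_\rho}:=\sup_{0<r\le1}r^{-\rho}\|F(r\,\cdot)\|_{\rC^{s,1/2}(Q\cap\{|X|\ge1\})},
\]
and put $E^s_j:=K^s_{s+j+1/2}$ for $j\in\{0,m\}$. Then $E^s_m\subset E^s_0$, and $E^s_0$ consists of the functions in $\rC^{s,1/2}(Q)$ whose derivatives of order at most $s$ vanish at $0$.

Fix smooth functions $0\le\chi_1(x),\chi_2(y,t)\le1$, supported in balls of radius $1/2$ about the origin, with $\chi_1=1$ on $[-1/4,1/4]$ and $\chi_2(0)=1$. Set
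\[
\chi:=\chi_1\chi_2,\qquad\Theta_\lambda(X):=(x+\lambda\chi(X),y,t).
\]
Let $\mathcal A^s$ consist of those $F\in\rC^{s,1/2}(Q)$ for which $F_\lambda:=F\circ\Theta_\lambda$, $-\lambda_0<\lambda<\lambda_0$, extends to a bounded holomorphic map from the disc $|\lambda|<\lambda_0$ to $\rC^{s,1/2}(Q)$. It is a Banach space with the norm $\sup_\lambda\|F_\lambda\|_{\rC^{s,1/2}}$. Put $\mathcal E^s_j:=E^s_j\cap\mathcal A^s$, with the sum of the two norms. Finally, fix a smooth cut-off $\eta$ which equals $1$ for $|X|\le2$ and $0$ for $|X|\ge3$.

\begin{lem}[Mapping properties]\label{lem:spaces}
If $\lambda_0>0$ is small enough, the following statements hold, and all maps in them are bounded.
\begin{enumerate}[(a)]
\item $\rC^{s,1/2}(Q)$ is a Banach algebra, stable under conjugation, which contains $\eta$ and the polynomials. Each $E^s_j$ is a module over it. Multiplication by an element of $E^s_m$, or by a polynomial which is $O(|X|^m)$, maps $E^s_0$ to $E^s_m$.
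\item First derivatives map $E^{s+1}_j$ to $E^s_j$. So does $F\mapsto F/y$, on functions vanishing on $y=0$.
\item $\mathcal H$ maps $E^3_m$ to $E^4_0$.
\item For $2\le s\le4$ there is a linear map $\mathcal G:E^{s-2}_j\times E^s_j\to E^s_j$ such that $\Delta_4\mathcal G(F,b)=\eta F$ in $Q$ and $\mathcal G(F,b)=\eta b$ on $y=0$.
\item Statements {\rm(a)--(d)} remain true, with the same operators, when $\rC^{s,1/2}(Q)$ and $E^s_j$ are replaced by $\mathcal A^s$ and $\mathcal E^s_j$.
\item Suppose that $F\in E^s_j$ satisfies $\Delta_4F=0$ and $F|_{y=0}=0$ in the region $|X|<2$. Then $F\in\mathcal E^s_j$ and $\|F\|_{\mathcal E^s_j}\le C\|F\|_{E^s_j}$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:spaces}.

\subsection{Proof of the free-boundary theorem}
Let $\bE$ be the product of the following spaces, one for each unknown:
\[
\begin{array}{c|ccccc}
\text{unknown}&\xi_1,\xi_2&\Psi_1,\Psi_2,Z&\omega,f&\varphi&W\\ \hline
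\text{space}&E^2_0&E^3_0&E^4_m&E^4_0&\{W\in(E^3_m)^2:W|_{y=0}=0\}
\end{array}
\]
Define $\bA\subset\bE$ in the same way from the spaces $\mathcal E^s_j$, and regard both as real Banach spaces. Let $\mathbf P_\eps$ be the Taylor polynomial of $\mathbf U_\eps$ at $0$ of degree $m+10$. It satisfies \eqref{eq:orders}, and its $W$-component vanishes on $y=0$. As $\eps\to0$,
\[
\mathbf P_\eps\to\mathbf P_0,\qquad\mathbf V_\eps:=\mathbf U_\eps-\mathbf P_\eps\to0\quad\text{in }\bE .
\]
With $\mathcal G$ acting on each component, define
\[
\mathcal T_\eps(\mathbf V):=\mathcal G\bigl(\mathbf F_\eps(\mathbf P_\eps+\mathbf V)-\mathbf F_\eps(\mathbf P_\eps),\ \mathbf b_\eps(\mathbf P_\eps+\mathbf V)-\mathbf b_\eps(\mathbf P_\eps)\bigr).
\]

\emph{Step 1: $\mathcal T_\eps$ loses neither derivatives nor weights.}
By the increment of an expression we mean its value at $\mathbf P_\eps+\mathbf V$ minus its value at $\mathbf P_\eps$. Let $\eps$ and $\mathbf V\in\bE$ be small.

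The functions $1/h$ and $1/|h|$ are power series in $(h-1,\bar h-1)$. By admissibility, $c_i(\eps\bar\varphi)$ is a power series in $(\eps\varphi,\eps\bar\varphi)$. These series converge in the Banach algebra of Lemma \ref{lem:spaces}(a). Hence their increments, like those of $h$ and $J$, belong to $E^3_0$. The increment of $\beta_i$ then lies in $E^2_0$, and the increments of the first three sources in \eqref{eq:system} lie in $E^1_0$.

Each term in the sources for $\omega$ and $f$ is a product of two factors. The first is one of
\[
J,\qquad h,\qquad\nabla^\perp\Psi,\qquad\nabla Z-\xi e_y,
\]
and has its increment in $E^2_0$. The second is one of
\[
\partial_t\omega,\qquad\partial^2(\omega-\omega_0),\qquad\nabla\omega,\qquad W/y .
\]
By \eqref{eq:orders} and Lemma \ref{lem:spaces}(b), it is a polynomial of size $O(|X|^m)$ plus an increment in $E^2_m$. The increment of the product therefore lies in $E^2_m$. In the same way, the increments of $J\omega$ and $\bar\partial f-h\,\partial(\omega-\omega_0)$ lie in $E^3_m$. By Lemma \ref{lem:spaces}(c), the increment of the boundary value of $\varphi$ lies in $E^4_0$.

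By Lemma \ref{lem:spaces}(d), $\mathcal T_\eps$ maps a fixed neighbourhood of $0$ in $\bE$ to $\bE$. All operations used are bounded multilinear maps or convergent power series in $\mathbf V$, $\eps$ and the coefficients of $\mathbf P_\eps$. Hence $\mathcal T_\eps$ is continuously differentiable, $\mathcal T_\eps(0)=0$, and
\begin{equation}\label{eq:deriv}
D\mathcal T_\eps(\mathbf V)\to L:=D\mathcal T_0(0)\quad\text{in operator norm as }(\eps,\mathbf V)\to0 .
\end{equation}
By Lemma \ref{lem:spaces}(e), the same holds in $\bA$.

\emph{Step 2: $L$ is nilpotent.}
Linearise the right-hand sides of \eqref{eq:system} at $\eps=0$ and \eqref{eq:limit}. The linearisations of $R_i$ and $\beta_i$ vanish, because both factors of each product vanish there. The other rows depend on the increments as follows:
\[
\begin{array}{c|ccccc}
\text{row}&\Psi_i,Z&\omega&f&\varphi&W\\ \hline
\text{depends only on}&\xi_1,\xi_2&\xi,\Psi,Z&\omega&\omega,f&\omega,\varphi
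\end{array}
\]
Thus $L$ is strictly triangular, and $I-L$ is invertible on both $\bE$ and $\bA$.

\emph{Step 3: $\mathbf V^0_\eps:=\mathbf V_\eps-\mathcal T_\eps(\mathbf V_\eps)$ belongs to $\bA$ and tends to $0$ there.}
Consider the residuals
\[
\mathbf r_\eps:=\mathbf F_\eps(\mathbf P_\eps)-\Delta_4\mathbf P_\eps,\qquad\mathbf r'_\eps:=\bigl(\mathbf b_\eps(\mathbf P_\eps)-\mathbf P_\eps\bigr)\big|_{y=0},
\]
the second extended independently of $y$. As functions of four real variables, they extend holomorphically to a fixed neighbourhood of $Q$ in $\C^4$. They tend to zero uniformly there, since $\mathbf P_0$ solves the limiting system. Moreover, $\mathbf U_\eps$ is an exact solution and $\mathbf V_\eps=O(|X|^{m+11})$. Hence the $\varphi$-component of $\mathbf r'_\eps$ is $O(|X|^{11})$, and all other components of the residuals are $O(|X|^{m+9})$. It follows that $\mathcal G(\mathbf r_\eps,\mathbf r'_\eps)\to0$ in $\bA$.

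In the region $|X|<2$, the difference $\mathbf V^0_\eps-\mathcal G(\mathbf r_\eps,\mathbf r'_\eps)$ is harmonic and vanishes on $y=0$. It tends to zero in $\bE$ by Step 1, and hence in $\bA$ by Lemma \ref{lem:spaces}(f).

\emph{Step 4: conclusion.}
The function $\mathbf V_\eps$ is a fixed point of
\[
\Lambda_\eps(\mathbf V):=(I-L)^{-1}\bigl(\mathbf V^0_\eps+\mathcal T_\eps(\mathbf V)-L\mathbf V\bigr).
\]
By \eqref{eq:deriv}, there is $\rho>0$ such that, for all small $\eps$, the map $\Lambda_\eps$ has Lipschitz constant at most $1/2$ on the closed $\rho$-ball of $\bE$ and on that of $\bA$. By Step 3 it maps the latter ball into itself when $\eps$ is small, so it has a fixed point there. For small $\eps$, this fixed point and $\mathbf V_\eps$ both lie in the $\rho$-ball of $\bE$, and therefore coincide.

Consequently $\mathbf V_\eps\in\bA$, and the rescaled $\varphi$ belongs to $\mathcal A^4$. For real $\lambda$ we have $\varphi_\lambda(0)=\varphi(\lambda)$, so the boundary values of $\varphi$ are real analytic near $0$. As $\Phi'(0)\ne0$, the wall is analytic at $x_*$. This proves Theorem \ref{thm:free}.\qed

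\begin{proof}[Proof of Theorem \ref{thm:unique}(a)]
By Lemma \ref{lem:time}, Theorem \ref{thm:free} applies to $w=u_2-u_1$. It gives $w=0$ in $(\Omega\cap\mathcal O)\times(0,T)$. Time analyticity and continuity in $H$ extend this to all $t\ge0$. For the last assertion take $\mathcal O=\R^2$.
\end{proof}

\section{Exponential synchronisation and concrete geometries}\label{sec:sync}

\subsection{Observability from finitely many measurements}
Theorem \ref{thm:free} covers linearised perturbations as well as differences of solutions. This allows us to pass from uniqueness to an estimate that is linear in the error. We write $\|\cdot\|_{T,\delta}$ for the norm of $\rL^2(0,T;Y_\delta)$.

\begin{prop}[Finite-dimensional observability]\label{prop:obs}
Suppose that Assumptions \ref{asu:wall} and \ref{asu:obs} hold, and let $T,R,\theta>0$. There are $C_*,\delta_0>0$ such that
\begin{equation}\label{eq:obs}
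\|S(T)z'-S(T)z\|\le\theta\|z'-z\|+C_*\|P_\delta T_\Gamma(S(\cdot)z'-S(\cdot)z)\|_{T,\delta}
\end{equation}
for all $z,z'\in\mathcal B_R$ and $0<\delta\le\delta_0$.
\end{prop}

\begin{proof}
Solutions starting in $\mathcal B_R$ are uniformly bounded in
\[
\mathcal W:=\rL^2(0,T;V)\cap\rH^1(0,T;V')\subset\rC([0,T];H).
\]
Let $w$ be a multiple of the difference of two such solutions. Testing \eqref{eq:error} by $w$ and using the inequalities of Korn, Ladyzhenskaya and Gronwall, we obtain
\begin{equation}\label{eq:lip}
\|w(t)\|\le K\|w(s)\|\quad(0\le s\le t\le T),\qquad\|w\|_{\mathcal W}\le K\|w(0)\|,
\end{equation}
with $K$ independent of the two solutions.

If the proposition fails, there are $\delta_j\to0$ and distinct solutions $u_{1,j},u_{2,j}$ starting in $\mathcal B_R$ such that
\[
w_j:=\frac{u_{2,j}-u_{1,j}}{\|u_{2,j}(0)-u_{1,j}(0)\|}
\]
satisfies
\begin{equation}\label{eq:contra}
K\ge\|w_j(T)\|>\theta+j\|P_{\delta_j}T_\Gamma w_j\|_{T,\delta_j}.
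\end{equation}
By the Aubin--Lions lemma, a subsequence of $(u_{1,j},u_{2,j},w_j)$ converges to some $(u_1,u_2,w)$, weakly in $\mathcal W^3$ and strongly in $\rL^2(0,T;\rH^{3/4})^3$. We may therefore pass to the limit in the products. The fields $u_1,u_2$ are weak solutions of \eqref{eq:nse}, possibly equal, and $w$ is a weak solution of \eqref{eq:error}.

The trace theorem gives $T_\Gamma w_j\to T_\Gamma w$ in $\rL^2((0,T)\times\Gamma)$. By Assumption \ref{asu:obs}, dominated convergence and \eqref{eq:contra},
\[
\|T_\Gamma w\|_{\rL^2((0,T)\times\Gamma)}=\lim_{j\to\infty}\|P_{\delta_j}T_\Gamma w_j\|_{T,\delta_j}=0 .
\]
Lemma \ref{lem:time} and Theorem \ref{thm:free}, with $\mathcal O=\R^2$, now give $w=0$. But then \eqref{eq:lip} implies
\[
T\|w_j(T)\|^2\le K^2\int_0^T\|w_j(s)\|^2\dd s\to0,
\]
which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Convergence of the assimilation scheme}
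The passage from \eqref{eq:obs} to a convergent estimator uses the comparison argument familiar from moving-horizon estimation \cite{RRM}.

\begin{proof}[Proof of Theorem \ref{thm:sync}]
The scheme is well defined. If $\inf\mathcal J_k>0$, a suitable $\hat z_k$ clearly exists. If the infimum is zero, then $\mathcal J_k(z_k)=0$, since $\mathcal J_k$ is continuous by \eqref{eq:lip}. By Lemma \ref{lem:ball}, all $z_k$ and $u(kT)$ lie in $\mathcal B_R$.

Let $q:=e^{-\gamma T}$. Take $C_*,\delta_0$ from Proposition \ref{prop:obs} with $\theta=q/6$, and put $\mu_0:=(6C_*/q)^2$. Write
\[
d_k:=\|z_k-u(kT)\|,\qquad e_k:=\|e(kT+\cdot)\|_{T,\delta},\qquad D_k:=d_k+\sqrt\mu\,e_k .
\]
Comparison with the true state gives $\mathcal J_k(\hat z_k)\le2\mathcal J_k(u(kT))\le4D_k^2$. By the triangle inequality,
\[
\|\hat z_k-u(kT)\|\le3D_k,\qquad\|P_\delta T_\Gamma(S(\cdot)\hat z_k-u(kT+\cdot))\|_{T,\delta}\le3D_k/\sqrt\mu .
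\]
Inserting these bounds in \eqref{eq:obs}, we find for $\mu\ge\mu_0$ that
\[
d_{k+1}\le3(\theta+C_*/\sqrt\mu)D_k\le q\,(d_k+\sqrt\mu\,e_k).
\]
Thus $d_k\le q^kd_0+\sqrt\mu\,(1-q)^{-1}\sup_je_j$. For $kT\le t<(k+1)T$, \eqref{eq:lip} gives $\|v(t)-u(t)\|\le Kd_k$, and $q^k\le e^{\gamma T}e^{-\gamma t}$. The theorem follows.
\end{proof}

\begin{rem}[Determining functionals]
Take $\theta=1/2$ and $R>R_g$ in \eqref{eq:obs}, and fix $\delta\le\delta_0$. Every solution eventually enters $\mathcal B_R$. Iteration shows that $\|u_2(t)-u_1(t)\|\to0$ whenever $P_\delta T_\Gamma(u_2(t)-u_1(t))\to0$. Under Assumptions \ref{asu:wall} and \ref{asu:obs}, finitely many tangential measurements are therefore determining in the sense of \cite{FP}, for arbitrary initial data.
\end{rem}

\subsection{Concrete geometries}
The geometric part of Assumption \ref{asu:wall} does not involve $\nu$ or $\alpha$, and is easy to check.

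\begin{exa}[A straight piece of wall]
Suppose that $\partial\Omega$ contains a line segment, and let $x_*$ be an endpoint of a maximal such segment. The wall is not analytic at $x_*$, since otherwise its curvature would vanish beyond that point. Theorem \ref{thm:sync} therefore applies to any arc around $x_*$, for every polynomial force and every force supported away from $x_*$.
\end{exa}

\begin{exa}[A small bump]
On an analytic arc, displace the wall in the normal direction by a small non-zero smooth function supported compactly in $\Gamma$. The new wall is not analytic at the endpoints of the support. Thus an arbitrarily $\rC^\infty$-small bump makes Theorem \ref{thm:sync} applicable for all $\nu$, all $\alpha$, and all forces admissible at one of these endpoints.
\end{exa}

\subsection{Analytic walls}
In both constructions we use fields which vanish on $\partial\Omega$ together with their gradient. Such fields satisfy the boundary conditions of \eqref{eq:nse} for every $\alpha$.

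\begin{proof}[Proof of Theorem \ref{thm:unique}(b)]
The Cauchy--Kovalevskaya theorem gives an analytic solution, near $x_*$, of
\[
\nu\Delta^2\psi=\nabla^\perp\psi\cdot\nabla\Delta\psi,\qquad\psi=\partial_n\psi=\partial_n^2\psi=0,\quad\partial_n^3\psi=1\quad\text{on }\partial\Omega .
\]
Let $\vartheta$ be a smooth cut-off with small support, equal to $1$ near $x_*$, and put $u:=\nabla^\perp(\vartheta\psi)$. Then $u$ and $\nabla u$ vanish on $\partial\Omega$, while $\nabla^2u(x_*)\neq0$. Near $x_*$ the field $-\nu\Delta u+(u\cdot\nabla)u$ is curl free, and so equals $-\nabla p$ for some smooth $p$. Extend $p$ smoothly to $\overline\Omega$ and take $g:=-\nu\Delta u+(u\cdot\nabla)u+\nabla p$.
\end{proof}

For the disc we tune a circular flow so that it has an invisible neutral mode. The required lemma is proved in Appendix \ref{app:control}.

\begin{lem}\label{lem:ode}
There are a real $a\in\rC_c^\infty(-\infty,0)$ and a non-zero solution $F:\R\to\C$ of
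\begin{equation}\label{eq:ode}
F''''-4F'''-4F''+16F'=i\bigl[a(F''-4F)-(a''-2a')F\bigr]
\end{equation}
which is a multiple of $e^{2s}$ near $s=-\infty$ and satisfies $F(0)=F'(0)=F''(0)=0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
In polar coordinates $(r,\vartheta)$, let $\psi:=\operatorname{Re}(F(\log r)e^{2i\vartheta})$, and let $\Psi$ be radial with $r\partial_r\Psi=\frac\nu2a(\log r)$. The function $\psi$ is a polynomial near the origin. It is analytic near the unit circle and vanishes there with its first two derivatives. With $s=\log r$ we have $\Delta=r^{-2}(\partial_s^2+\partial_\vartheta^2)$, and \eqref{eq:ode} gives
\[
\nu\Delta^2\psi=\nabla^\perp\Psi\cdot\nabla\Delta\psi+\nabla^\perp\psi\cdot\nabla\Delta\Psi .
\]
Put $U:=\nabla^\perp\Psi$ and $w:=\nabla^\perp\psi\ne0$. Then $-\nu\Delta w+(U\cdot\nabla)w+(w\cdot\nabla)U$ is curl free, and hence a gradient. Both $U+w$ and $U-w$ are thus steady solutions with the force
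\[
g:=-\nu\Delta U+(U\cdot\nabla)U+(w\cdot\nabla)w .
\]
Since $U$ has compact support, they vanish on $\partial\Omega$ with their gradients, and $g$ is analytic across $\partial\Omega$.
\end{proof}

\appendix
\section{Auxiliary analytical results}\label{sec:app}

\subsection{Time analyticity}\label{app:time}
\begin{proof}[Proof of Lemma \ref{lem:time}]
Let $A$ be the non-negative self-adjoint operator in $H$ associated with $a_\alpha$. By classical elliptic regularity \cite{ADN,SoSc}, $(I+A)^{-1}$ maps $H\cap\rH^k$ to $\rH^{k+2}$ for all $k\ge0$, and the Helmholtz projection preserves $\rH^k$.

The triple $\mathbf z=(u_1,u_2,w)$ takes values in $V^3$ at almost every time. Restart at such a time. The usual two-dimensional estimate, obtained by testing with $A\mathbf z$, and weak uniqueness show that $\mathbf z$ is a strong solution for $t>0$. It solves $\mathbf z'+A\mathbf z=\mathcal N(\mathbf z)$, where $\mathcal N$ is a continuous polynomial map from $D(A^{3/4})^3\subset(\rH^{3/2})^3$ to $H^3$.

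Solutions of sectorial equations with an analytic non-linearity on a fractional power space are analytic in time, with values in that space \cite[Section 3.4]{He}. Hence $\mathbf z$ extends holomorphically to a disc about each $t_0\in(0,T)$, with values in the complexification of $D(A^{3/4})^3$. On that disc,
\[
\mathbf z=(I+A)^{-1}\bigl(\mathbf z-\mathbf z'+\mathcal N(\mathbf z)\bigr).
\]
This gives holomorphy with values in $\rH^2$. For $k\ge2$, $\mathcal N$ maps $\rH^k$ to $\rH^{k-1}$, so induction gives holomorphy in every $\rH^k$ on the same disc.
\end{proof}

\subsection{Weighted and analytic H\"older spaces}\label{app:spaces}
\begin{proof}[Proof of Lemma \ref{lem:spaces}]
By Cauchy's formula, a bounded family in a H\"older space which is pointwise holomorphic in $\lambda$ is holomorphic with values in that space. We prove each of (a)--(d) in both scales, which also proves (e).

\emph{(a).} We have $K^s_\rho K^s_{\rho'}\subset K^s_{\rho+\rho'}$ and $\rC^{s,1/2}(Q)\subset K^s_0$. Polynomials of size $O(|X|^m)$ and elements of $E^s_m$ belong to $K^s_m$. In the analytic scale, use in addition that
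\[
(FG)_\lambda=F_\lambda G_\lambda,\qquad(\overline F)_\lambda=\overline{F_{\bar\lambda}},\qquad\eta_\lambda=\eta .
\]

\emph{(b).} The weighted bound for derivatives follows from scaling. For $F/y$, use the formula $F/y=\int_0^1\partial_yF(x,\sigma y,t)\dd\sigma$ where $y<|X|/2$, and divide directly where $y>|X|/4$. The same formula, used in all of $Q$, shows that division by $y$ maps $\rC^{s+1,1/2}$-functions with zero trace to $\rC^{s,1/2}$. In the analytic scale we have $(F/y)_\lambda=F_\lambda/y$, where $F_\lambda$ has zero trace by analytic continuation. Also, for each coordinate derivative $\partial_k$,
\begin{equation}\label{eq:chain}
(\partial_kF)_\lambda=\partial_kF_\lambda-\frac{\lambda\,\partial_k\chi}{1+\lambda\,\partial_x\chi}\,\partial_xF_\lambda .
\end{equation}

\emph{(c).} Let $M(x):=\int_0^xF(\sigma,0,0)\dd\sigma$ and $b(x):=x^{-m}M(x)$. Integration raises the weight of $F$ to $m+9/2$ and adds one derivative. Division lowers the weight to $9/2$. Thus $b\in\rC^{4,1/2}([-4,4])$, and its derivatives up to order four vanish at $0$. The same is then true of $b$ as a function on $Q$, so $\mathcal HF\in E^4_0$.

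Now let $F\in\mathcal E^3_m$, and assume $\lambda_0<1/8$. The formula
\[
M_\lambda(x):=M(-1)+\int_{-1}^xF_\lambda(\sigma,0,0)\,(1+\lambda\chi_1'(\sigma))\dd\sigma
\]
extends $M(x+\lambda\chi_1(x))$ to a bounded holomorphic family in $\rC^{4,1/2}([-4,4])$. In particular, $\widetilde M(z):=M_z(0)$ extends $M$ holomorphically to $|z|<\lambda_0$. It has a zero of order at least $m$ at $0$, so $z^{-m}\widetilde M(z)$ is holomorphic, and it is bounded by the maximum principle. Put
\[
b_\lambda(x):=(x+\lambda\chi_1(x))^{-m}M_\lambda(x).
\]
Where $|x+\lambda\chi_1(x)|<\lambda_0/2$, we have $\chi_1(x)=1$, and $M_\lambda(x)=\widetilde M(x+\lambda)$ by the identity theorem. There Cauchy's estimates bound all derivatives of $b_\lambda$. Where $|x+\lambda\chi_1(x)|>\lambda_0/4$, the denominator is bounded away from zero. Hence $b_\lambda$ is holomorphic in $\lambda$, and its norm in $\rC^{4,1/2}([-4,4])$ is at most $C\|F\|_{\mathcal E^3_m}$.

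The required extension of $(\mathcal HF)\circ\Theta_\lambda$ is $b_{\lambda\chi_2(y,t)}(x)$. It therefore suffices to show that $b_\lambda(x)$ is $\rC^{4,1/2}$ jointly in $(\lambda,x)$, with the same bound. By continuation from real $\lambda$,
\[
\partial_\lambda b_\lambda=\frac{\chi_1}{1+\lambda\chi_1'}\,\partial_xb_\lambda .
\]
Thus every derivative of order at most four in $(\lambda,x)$ is a combination of the $\partial_x^\ell b_\lambda$, $\ell\le4$, with smooth bounded coefficients. The same identity shows that $\lambda\mapsto b_\lambda$ is Lipschitz with values in $\rC^{3,1/2}$. By interpolation,
\[
\|b_\lambda-b_{\lambda'}\|_{\rC^4}\le C\|b_\lambda-b_{\lambda'}\|_{\rC^{3,1/2}}^{1/2}\|b_\lambda-b_{\lambda'}\|_{\rC^{4,1/2}}^{1/2}\le C|\lambda-\lambda'|^{1/2}\|F\|_{\mathcal E^3_m}.
\]
This is the joint regularity that was needed.

\emph{(d).} Put $\rho:=s+j+1/2$ and $F^*:=\eta F-\Delta_4(\eta b)\in E^{s-2}_j$. Let $GF^*$ be the Dirichlet Green potential in $\{y>0\}$. It is the convolution of the odd extension of $F^*$ with a constant multiple of $|X|^{-2}$.

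Subtract from the kernel $|X-Y|^{-2}$ its Taylor polynomial in $X$ at $0$ of degree $s+j$. Since $|F^*(Y)|\le C|Y|^{\rho-2}$, the subtracted integrals converge. They define a harmonic polynomial $\Pi F^*$, odd in $y$, whose coefficients are bounded by $C\|F^*\|_{E^{s-2}_j}$. We split the remaining integral at $|Y|=2|X|$. In the inner region each term separately contributes $O(|X|^\rho)$. The outer region contributes at most
\[
C|X|^{s+j+1}\int_{|Y|>2|X|}|Y|^{-9/2}\dd Y\le C|X|^\rho .
\]
Interior and boundary Schauder estimates on rescaled annuli now give $GF^*-\Pi F^*\in E^s_j$, with the required bound. We set $\mathcal G(F,b):=\eta b+GF^*-\Pi F^*$.

In the analytic scale $F^*\in\mathcal A^{s-2}$, and only $N:=GF^*$ needs attention. By \eqref{eq:chain}, for real $\lambda$ we have $(\Delta_4N)_\lambda=(\Delta_4+\mathcal L_\lambda)N_\lambda$. Here $\mathcal L_\lambda$ is a second-order operator whose coefficients are smooth, supported in $\operatorname{supp}\chi$, holomorphic in $\lambda$, and $O(|\lambda|)$ with all their derivatives in $X$. Since $N_\lambda$ vanishes on $y=0$ and at infinity,
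\[
(I+G\mathcal L_\lambda)N_\lambda=GF^*_\lambda .
\]
By the Schauder estimates, $G\mathcal L_\lambda$ has norm at most $1/2$ on $\rC^{s,1/2}(Q)$ when $\lambda_0$ is small. The Neumann series gives the bounded holomorphic extension of $N_\lambda$.

\emph{(f).} The odd extension of $F$ is harmonic in the ball $|X|<2$. It extends holomorphically to a fixed complex neighbourhood of the closed unit ball, with a bound $C\sup|F|$. For small $\lambda_0$ this defines and bounds $F_\lambda$ on $|X|\le1$. Outside $\operatorname{supp}\chi$ we have $F_\lambda=F$.
\end{proof}

\subsection{A controllability lemma}\label{app:control}
We regard $a$ as a control and use the Lie saturation technique of Jurdjevic and Kupka \cite{JK}.

\begin{proof}[Proof of Lemma \ref{lem:ode}]
Set
\[
z_1=F,\quad z_2=F'-F,\quad z_3=F''+iaF,\quad z_4=z_3'-3z_3-10z_2-2iaz_2 .
\]
Then \eqref{eq:ode} is equivalent to $z'=(\mathsf A+a\mathsf B)z$, where
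\[
\mathsf A=\begin{pmatrix}1&1&0&0\\-1&-1&1&0\\0&10&3&1\\-6&4&-3&1\end{pmatrix},\qquad\mathsf B=i\,(2e_3e_2^T-e_2e_1^T).
\]
Let $\mathcal S$ be the semigroup of transition matrices over intervals $[0,\ell]$, $\ell>0$, with real $a\in\rC_c^\infty(0,\ell)$. We show that $\mathcal S$ acts transitively on $\C^4\setminus\{0\}$. The lemma then follows by steering the state of the free solution $e^{2s}$ to $e_4$, and translating the final time to $s=0$.

\emph{Step 1: available directions.}
Let $\mathfrak s$ be the set of matrices $Y$ such that $t\mapsto e^{tY}$ is, on each compact interval of $[0,\infty)$, a uniform limit of continuous paths in $\mathcal S$. By the Lie product formula, $\mathfrak s$ is a closed convex cone. Put $\mathfrak e:=\mathfrak s\cap(-\mathfrak s)$. Conjugation by $e^Y$ preserves $\mathfrak s$ for $Y\in\mathfrak e$, so $\mathfrak e$ is a real Lie algebra. The zero control gives $\mathsf A\in\mathfrak s$, and short pulses of either sign give $\mathsf B\in\mathfrak e$.

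With $\mathsf N:=e_3e_1^T$, direct multiplication shows that
\[
\ad_{\mathsf B}^3\mathsf A=18i\mathsf N,\qquad\ad_{\mathsf B}^4\mathsf A=0,\qquad\ad_{\mathsf N}^2\mathsf A=0,\qquad[\mathsf B,[i\mathsf N,\mathsf A]]=\mathsf N .
\]
Dividing $e^{t\ad_{\mathsf B}}\mathsf A\in\mathfrak s$ by $|t|^3$ and letting $t\to\pm\infty$, we get $i\mathsf N\in\mathfrak e$. In the same way, $e^{t\ad_{i\mathsf N}}\mathsf A=\mathsf A+t[i\mathsf N,\mathsf A]$ gives $[i\mathsf N,\mathsf A]\in\mathfrak e$. Hence $\mathsf N$ belongs to the complex vector space $\mathfrak h:=\mathfrak e\cap i\mathfrak e$.

For $Y\in\mathfrak h$, $\rho>0$ and $\vartheta_0\in\R$, the cone $\mathfrak s$ contains
\[
\frac1{2\pi}\int_0^{2\pi}\bigl(1+\cos(\vartheta-\vartheta_0)\bigr)\exp(\rho e^{i\vartheta}\ad_Y)\mathsf A\dd\vartheta=\mathsf A+\frac\rho2e^{i\vartheta_0}[Y,\mathsf A].
\]
Letting $\rho\to\infty$ shows that $[Y,\mathsf A]\in\mathfrak h$. Therefore $e^{t\mathsf A}\mathsf Ne^{-t\mathsf A}\in\mathfrak h$ for all real $t$.

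\emph{Step 2: transitivity.}
The rows $e_1^T\mathsf A^k$, $0\le k\le3$, form a triangular matrix with unit diagonal. The vectors $\mathsf A^ke_3$, $0\le k\le3$, are
\[
(0,0,1,0),\quad(0,1,3,-3),\quad(1,2,16,-8),\quad(3,13,60,-54),
\]
and are also independent. For $z\ne0$, the scalar $e_1^Te^{-t\mathsf A}z$ is thus non-zero for a dense set of $t$, and the vectors
\[
e^{t\mathsf A}\mathsf Ne^{-t\mathsf A}z=(e_1^Te^{-t\mathsf A}z)\,e^{t\mathsf A}e_3
\]
span $\C^4$. Hence $\mathfrak hz=\C^4$. The group generated by $\exp\mathfrak h$ has open orbits in the connected set $\C^4\setminus\{0\}$, and so is transitive.

Given $z^-,z^+\ne0$, choose $\mathsf G$ in this group with $\mathsf Gz^-=z^+$. Choose also $Y_1,\dots,Y_8\in\mathfrak h$ such that the $Y_kz^+$ form a real basis of $\C^4$. The map
\[
(t_1,\dots,t_8)\mapsto e^{t_1Y_1}\cdots e^{t_8Y_8}\mathsf Gz^-
\]
is a local diffeomorphism at $0$, with value $z^+$ there. Writing $e^{tY}=e^{-Y}e^{(1+t)Y}$, we see that near $0$ it is a uniform limit of continuous maps into $\mathcal Sz^-$. By stability of the Brouwer degree, these maps eventually take the value $z^+$. Thus $z^+\in\mathcal Sz^-$.
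\end{proof}

\end{document}
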